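\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\LARGE\bf Learning the Exact Equilibrium of a Dynamic Information Flow Tracking Game Can Take Exponentially Many Samples, Even with Random False-Negative Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic Information Flow Tracking (DIFT) defends a computer against an Advanced Persistent Threat (APT) by inspecting suspicious flows. Sahabandu et al. modeled this contest as a nonzero-sum, average reward stochastic game with unknown false-negative rates, and proposed an algorithm whose iterates are meant to converge to an exact Nash equilibrium. We ask how fast any algorithm can achieve such convergence. We construct single-stage games whose graph is a path on $N$ nodes with one extra edge, with specially chosen rewards and inspection costs that are bounded independently of $N$. The false-negative rates are independent and uniform between $1\%$ and $10\%$. The equilibrium is then almost surely unique. Yet, for large $N$ and $\eps\le10^{-7}$, every algorithm needs $2^{\Omega(N)}/\eps^2$ observed transitions to bring its policies within expected distance $\eps$ of it. Estimating the attacker's equilibrium payoff within $1/3$ also takes exponentially many transitions, on a constant fraction of the rate vectors. Conversely, for such random rates, $2^{O(\nu)}/\eps^2$ transitions suffice in every acyclic game with $\nu$ state-action pairs. Hence the sample complexity of our games is $2^{\Theta(N)}/\eps^2$. The cause is that backward induction through costly inspections iterates a chaotic map.
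\end{abstract}

\section{Introduction}

An Advanced Persistent Threat (APT) moves through the processes and files of a system toward a target, and starts again when it is stopped. Dynamic Information Flow Tracking (DIFT) follows the flows that this movement creates and can inspect them. Inspections consume resources and sometimes miss the attack. Where to inspect therefore depends on the attacker's strategy and on false-negative rates that have to be learned from data.

Sahabandu, Moothedath, Allen, Bushnell, Lee, and Poovendran \cite{source} formulated this problem as an average reward stochastic game on an acyclic information flow graph. They proposed the algorithm RL-ARNE and stated that its policy iterates converge to an Average Reward Nash Equilibrium (ARNE) \cite[Theorems VI.12 and VI.13]{source}. They gave no rate. The natural improvement would be an algorithm that gets close to an ARNE after a number of observations polynomial in the size of the graph.

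For worst-case false-negative rates this is impossible for a simple reason: the rates may lie arbitrarily close to a value at which a player's best action changes. The same obstacle appears with a single decision maker, and one expects it to disappear when the rates are drawn at random. We show that in DIFT-APT games an exponential obstacle remains. Throughout, the false-negative rates are independent and uniform on $[0.01,0.1]$. Our contributions are as follows.

\begin{itemize}
\item We construct games $\Gamma_L$ on a path with one extra edge and $N=L+O(1)$ nodes. Their ARNE is almost surely unique, and we describe it explicitly (Theorem~\ref{thm:structure}).
\item For large $L$ and $\eps\le10^{-6}$, an algorithm that observes $n$ transitions returns policies within $\eps$ of this ARNE with probability $O(\eps\,0.93^L\sqrt n)$ (Theorem~\ref{thm:fine}). The algorithm may control both players and use unlimited computation.
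\item For large $L$ and $n\le1.07^L$, on a constant fraction of the rate vectors, the algorithm misses the attacker's equilibrium payoff by more than $1/3$ with probability at least $2/5$. The same holds for one of the defender's inspection probabilities (Theorem~\ref{thm:coarse}). It also holds for an equilibrium payoff of a horizon-$L$ Markov game with two states and two actions per player (Corollary~\ref{cor:horizon}).
\item In every DIFT-APT game on an acyclic graph with $\nu$ state-action pairs, expected distance $2^{O(\nu)}/\sqrt n$ from an ARNE is attainable (Theorem~\ref{thm:upper}). The lower bound for policies is therefore tight up to the constant in the exponent.
\end{itemize}

Only the false-negative rates are random. The graph, rewards, and costs of $\Gamma_L$ are designed, and the constants are far from optimized. We make no claim about the ransomware instance studied in \cite{source}.

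\subsection{Related Work}

Most finite-sample results for stochastic games concern $\eps$-equilibria, in which no player gains more than $\eps$ by deviating. Polynomial bounds are known for zero-sum games \cite{zhang} and for general-sum games with a fixed number of players \cite{liu,subramanian,he}. An $\eps$-equilibrium can be far from every exact equilibrium. Etessami and Yannakakis \cite{ey} studied this distinction between weak and strong approximation for worst-case games with known data. PPAD-hardness is known for stationary equilibria \cite{dgz,hn} and for randomly perturbed bimatrix games \cite{bbhr}. Those results restrict computation and do not restrict the number of samples.

Closest to our question are guarantees for reaching an exact equilibrium. Cui and Yang \cite{cui} recover the equilibrium of a zero-sum turn-based game from a number of samples polynomial in the inverse of a suboptimality gap. Giannou et al. \cite{giannou} prove local convergence of policy gradient methods to stable equilibria of general stochastic games. Such guarantees involve constants that depend on the instance. Our results show that in nonzero-sum games a dependence on the instance can be exponential for typical transition probabilities, whatever the algorithm. We know of no earlier superpolynomial sample lower bound for two-player games with a unique equilibrium and transition probabilities drawn independently from a fixed interval.

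Recursions for the values of sequential inspection games are classical; see \cite{stengel}. Chaotic equilibrium paths are known in dynamic games with a continuous state \cite{dana,battaglini}. In our construction the state space is finite, and the chaotic quantity is the defender's continuation value. We analyze it with the inequality of Lasota and Yorke \cite{ly} and a covering argument of the kind used in \cite{liverani}.

\subsection{Organization of the Paper}

Section~\ref{sec:defs} recalls the game and three existing tools. Section~\ref{sec:model} constructs $\Gamma_L$, and Section~\ref{sec:problem} states the learning problem. Section~\ref{sec:arne} finds the ARNE of $\Gamma_L$. Section~\ref{sec:bounds} proves the lower and upper bounds. Section~\ref{sec:conclusion} concludes.

\section{Formal Definitions and Existing Results}\label{sec:defs}

We write $y^+=\max\{y,0\}$, and $|A|$ for the Lebesgue measure of $A\subset\mathbb R$. The letter $C$ denotes absolute constants, which may change from line to line.

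\subsection{DIFT-APT Games}

We recall the model of \cite[Section IV]{source}, first with one attack stage. The information flow graph (IFG) is a directed acyclic graph with entry nodes and destination nodes. The state space $\mathbf S$ consists of the nodes and a restart state $s_0$. At $s_0$, APT (player $A$) selects an entry. From a destination, play returns to $s_0$. DIFT (player $D$) has only the idle action $0$ at these states.

At any other node $s$ the players move simultaneously. APT's action $a$ is an out-neighbor of $s$, or $\varnothing$ (quit). DIFT's action $d$ is an out-neighbor to inspect, or $0$. If $d=a=t$, then APT is detected with probability $q_t=1-FN(t)$, where $FN(t)$ is the false-negative rate. We call $q_t$ the \emph{detection rate} of $t$. Detection and quitting lead to $s_0$. Otherwise the next state is $a$.

APT receives $\alpha_A<0$ when detected, $\sigma_A<0$ when it quits, $\beta_A>0$ when it enters a destination, and $0$ otherwise. With an inspection cost $c(s)>0$, and with $\alpha_D,\sigma_D>0>\beta_D$, DIFT receives
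\[
r_D=\begin{cases}
\alpha_D-c(s)&\text{if APT is detected},\\
\beta_D&\text{if $d=0$ and APT enters a destination},\\
\sigma_D-c(s)\mathbf 1[d\ne0]&\text{if APT quits},\\
-c(s)&\text{if $d\ne0$ and APT moves to a node other than $d$},\\
0&\text{otherwise.}
\end{cases}
\]
With several stages, a state is a node together with a stage, and rewards and rates may depend on the stage. A destination of a nonfinal stage leads to the same node in the next stage. Only our upper bound concerns this more general case.

\subsection{Average Reward Nash Equilibrium}

A \emph{cycle} is the play from $s_0$ until the next arrival at $s_0$. Its length is at most the number of states. By the renewal-reward theorem, the average reward of player $k\in\{D,A\}$ under a pair $\pi=(\pi_D,\pi_A)$ of stationary policies is, from every initial state,
\begin{equation}\label{eq:renewal}
\rho_k(\pi)=\frac{\E_\pi[\text{total reward of $k$ in a cycle}]}{\E_\pi[\text{length of a cycle}]}.
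\end{equation}

\begin{defn}
The pair $\pi$ is an ARNE if neither player $k$ can increase $\rho_k$ by switching to another stationary policy.
\end{defn}

Let $\mathcal E(q)$ be the set of $(\pi,\rho_D,\rho_A)$ for which there are $v_D,v_A:\mathbf S\to\mathbb R$, vanishing at $s_0$, such that for all $k$, $s$, and actions $a_k$,
\begin{equation}\label{eq:bellman}
\Omega_k(s,a_k):=\rho_k+v_k(s)-\E[r_k+v_k(s')\mid s,a_k,\pi_{-k}]\ge0,\qquad \pi_k(s,a_k)\,\Omega_k(s,a_k)=0 .
\end{equation}
Here $s'$ is the next state and $\pi_{-k}$ is the opponent's policy.

\begin{prop}[\cite{sobel}; \cite{source}, Section V]\label{prop:exist}
The set $\mathcal E(q)$ is nonempty and compact. Each of its elements is an ARNE together with its payoffs.
\end{prop}

\subsection{Piecewise Monotone Maps}

Let $V(f)$ be the total variation on $\mathbb R$ of a density $f$, extended by zero outside its domain.

\begin{prop}[Lasota--Yorke \cite{ly}]\label{prop:ly}
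Let a compact interval be divided into finitely many intervals, called branches, each of length at least $\eta$. Let $F$ be $C^2$ on each closed branch, with $|F'|\ge\lambda>0$ and $|F''|/|F'|^2\le M$. If $Y$ has a density $f$ on the interval, then $F(Y)$ has a density $\tilde f$ with
\[
V(\tilde f)\le\frac2\lambda V(f)+M+\frac{2}{\lambda\eta}.
\]
\end{prop}

The Appendix gives short proofs of both propositions in the form stated here.

\subsection{Quantifier Elimination}

\begin{prop}[Renegar \cite{renegar}]\label{prop:qe}
Consider a prenex formula over the reals with a bounded number of free variables and a bounded number of quantifier blocks, of sizes $k_1,\dots,k_j$. Suppose that it involves at most $B\ge2$ real polynomials, each of degree at most $B$. Then it is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are at most $B^{O(k_1\cdots k_j)}$.
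\end{prop}

\section{System and Defender Models}\label{sec:model}

\subsection{Information Flow Graph}

Let $L\ge1000$, $m=20200$, and $W=20002$. The IFG of $\Gamma_L$ is the path
\[
e\to h\to b\to b_W\to\cdots\to b_1\to x_L\to\cdots\to x_1\to g_m\to\cdots\to g_0\to w\to z
\]
together with the edge $h\to g_m$. We abbreviate $g=g_m$. There is one stage, with entry $e$ and destination $z$. The number of nodes is $N=L+40208$. All detection rates lie in $J=[0.9,0.99]$.

The three long segments have separate roles. The nodes $x_i$ generate a chaotic sequence. The nodes $b_i$ turn its last term into a change of APT's payoff. The nodes $g_i$ and the choice at $h$ fix DIFT's payoff, which keeps the sequence from feeding back on itself.

\subsection{Rewards and Inspection Costs}

The rewards are
\[
\alpha_D=20050,\quad\sigma_D=20250,\quad\beta_D=-1000,\qquad\alpha_A=-6005,\quad\sigma_A=-5,\quad\beta_A=1 .
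\]
The costs, and the thresholds $K(s):=\sigma_D-\alpha_D+c(s)=200+c(s)$, are
\[
\begin{array}{c|ccccc}
s& g_0& x_1,\dots,x_L& h,\ g_1,\dots,g_m& b_1,\dots,b_W& e,\ b,\ w\\\hline
c(s)&1&100&20000&20100&40000\\
K(s)&201&300&20200&20300&40200
\end{array}
\]
Thus both players prefer quitting to detection. The model of \cite{source} allows this, although its experiment uses the opposite order. The costs at $e$ and $w$ are so high that DIFT never inspects there in equilibrium. Nothing changes if those two inspections are forbidden.

\section{Problem Formulation: Learning an ARNE}\label{sec:problem}

An \emph{$n$-sample algorithm}, $n\ge1$, knows everything about the game except the rate vector $q$. It makes $n$ adaptive queries $(s,d,a)$, each of which returns a sampled next state and both rewards. It then outputs policies $\hat\pi$ and payoff estimates $\hat\rho_D,\hat\rho_A$. It may randomize, and its computation is unrestricted. Running RL-ARNE for $n$ iterations, with any step sizes and any exchange of information between the players, is an $n$-sample algorithm.

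Let $\nu$ be the total number of state-action pairs of the two players, so that $\pi\in[0,1]^\nu$. For $\Gamma_L$ we have $\nu=\Theta(N)$. Distances $\|\cdot\|$ are in the maximum norm.

\begin{prob}\label{prob:main}
Let the detection rates be independent and uniform on $J$. How large must $n$ be for some $n$-sample algorithm to output $\hat\pi$ within expected distance $\eps$ of the set of ARNEs?
\end{prob}

\begin{remark}\label{rem:weak}
Small incentives to deviate are easy to obtain, by the standard simulation argument \cite{ks}. Suppose there are $S$ states and the rewards lie in $[-R,R]$. Changing every rate by at most $\delta$ changes the law of a cycle by at most $S\delta$ in total variation. By \eqref{eq:renewal}, it changes each $\rho_k(\pi)$ by at most $4RS^2\delta$. So an ARNE of the empirical game is, with high probability, an $\eps$-equilibrium after polynomially many samples. In a zero-sum game this also gives the equilibrium payoff within $\eps$.
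\end{remark}

\section{Analyzing ARNE of the Game $\Gamma_L$}\label{sec:arne}

Fix rates in $J$ and any ARNE $\pi$ of $\Gamma_L$. Write $\rho=\rho_D(\pi)$ and $\tau=-\rho_A(\pi)$. Call a state \emph{visited} if a cycle contains it with positive probability. An ARNE need not satisfy \eqref{eq:bellman} at unvisited states, so we use optimality only at visited ones.

\subsection{Local Optimality Conditions}

Set $v_k(s_0)=0$. Working backward along the IFG, define
\[
Q_k(s,a_k)=\E[r_k-\rho_k(\pi)+v_k(s')\mid s,a_k,\pi_{-k}],\qquad v_k(s)=\max_{a_k}Q_k(s,a_k)\quad(s\ne s_0).
\]

\begin{lemma}\label{lem:visited}
We have $\max Q_k(s_0,\cdot)=0$. At each visited state $s$, the policy $\pi_k$ uses only maximizers of $Q_k(s,\cdot)$.
\end{lemma}
\begin{proof}
By backward induction, $\max Q_k(s_0,\cdot)$ is the largest expected sum of $r_k-\rho_k(\pi)$ over a cycle that a stationary policy achieves against $\pi_{-k}$. By \eqref{eq:renewal} and the ARNE property, this sum is at most $0$ for every policy and equals $0$ for $\pi_k$. So the maximum is $0$ and $\pi_k$ attains it. The shortfall of $\pi_k$ from the maximum is
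\[
\sum_s\Pr(\text{the cycle contains }s)\sum_{a_k}\pi_k(s,a_k)\big(\max Q_k(s,\cdot)-Q_k(s,a_k)\big).
\]
All terms are nonnegative, so all of them vanish.
\end{proof}

Define DIFT's \emph{loss} $\ell(s)=\sigma_D-v_D(s)$ and APT's \emph{surplus} $u(s)=v_A(s)-\sigma_A$. At a node $s\notin\{w,z\}$, let $p_t$ be the probability that APT chooses the out-neighbor $t$, and let $\xi_t$ be the probability that DIFT inspects $t$. APT's gain from choosing $t$ instead of quitting, and DIFT's gain from inspecting $t$ instead of idling, are
\begin{equation}\label{eq:gains}
U_t=(1-\xi_tq_t)u(t)-6000\,\xi_tq_t,\qquad G_t=p_tq_t\big(\ell(t)-K(s)\big)-(1-p_t)c(s).
\end{equation}
Consequently
\begin{equation}\label{eq:rec}
u(s)=\tau+\max\{0,\max_tU_t\},\qquad\ell(s)=\rho+\sum_tp_t\ell(t)-\max\{0,\max_tG_t\}.
\end{equation}
At $s_0$, Lemma~\ref{lem:visited} gives
\begin{equation}\label{eq:close}
\ell(e)+\rho=20250,\qquad u(e)+\tau=5.
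\end{equation}

A node $s\ne w$ with a single out-neighbor $t$ is called \emph{open}, \emph{tied}, or \emph{closed} according as $\ell(t)$ is less than, equal to, or greater than $K(s)$. Put
\[
\Phi_s(\ell)=\frac{c(s)\,\ell}{c(s)+q_t(\ell-K(s))^+}.
\]
The next lemma solves the inspection game at such a node.

\begin{lemma}\label{lem:edge}
Let $s\neq w$ be visited, with a single out-neighbor $t$, and suppose that $0<u(t)<54000$. Then
\[
p_t=\frac{c(s)}{c(s)+q_t(\ell(t)-K(s))^+},\qquad\ell(s)=\rho+\Phi_s(\ell(t)).
\]
Moreover:
\begin{enumerate}
\item If $s$ is open, then $\xi_t=0$ and $u(s)=\tau+u(t)$.
\item If $s$ is closed, then $\xi_t=u(t)/\big(q_t(u(t)+6000)\big)$ and $u(s)=\tau$.
\item If $s$ is tied, then $u(s)=\tau+U_t\le\tau+u(t)$, so $\tau$, $u(s)$, and $u(t)$ determine $\xi_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
The gain $U_t$ decreases strictly in $\xi_t$. It is positive at $\xi_t=0$, and negative at $\xi_t=1$ because $q_t\ge0.9$.

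Suppose $\ell(t)\le K(s)$. If $p_t<1$, then $G_t<0$, hence $\xi_t=0$, hence $p_t=1$. So $p_t=1$ and $G_t\le0$, with strict inequality if $s$ is open. This gives 1) and 3).

Suppose $\ell(t)>K(s)$. If $\xi_t=0$, then $p_t=1$ and $G_t>0$. If $\xi_t=1$, then $p_t=0$ and $G_t<0$. Both contradict DIFT's optimality, so $0<\xi_t<1$ and $G_t=0$. This gives the stated $p_t\in(0,1)$, and therefore $U_t=0$. In all cases the formula for $\ell(s)$ follows from \eqref{eq:rec}.
\end{proof}

For $\ell>0$ we have $0<\Phi_s(\ell)\le\ell$. For $\ell\ge K(s)$, the number $\Phi_s(\ell)$ is a weighted mean of $K(s)$ and $c(s)/q_t$. Since $c/0.99>c+200$ for $c\ge20000$, it follows that
\begin{equation}\label{eq:phi}
\Phi_{x_i}(\ell)\le300,\qquad\min\{\ell,K(s)\}\le\Phi_s(\ell)\le c(s)/0.9\quad\text{if }c(s)\ge20000 .
\end{equation}

\subsection{Preliminary Bounds}

\begin{lemma}\label{lem:apriori}
The following statements hold.
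\begin{enumerate}
\item $2/5\le\rho\le6750$ and $0<\tau\le5/2$.
\item The nodes $e,h,g_m,\dots,g_0,w,z$ are visited. If $b$ is visited, then all nodes are.
\item Every visited node $t\notin\{e,z\}$ has $0<u(t)<54000$. Hence Lemma~\ref{lem:edge} applies at all visited nodes other than $h,w,z$.
\item $\ell(w)=21250+2\rho$, the node $g_0$ is closed, and $e$ is open.
\end{enumerate}
\end{lemma}
\begin{proof}
A cycle has at least two steps. It pays DIFT at most $20250$ and APT at most $1$. So $\rho\le10125$ and $\tau\ge-1/2$. Also $\tau\le5/2$, by \eqref{eq:close} and $u(e)\ge\tau$.

Suppose DIFT deviates to inspecting at $g_0$ and at every $x_i$, and nowhere else. A cycle then reaches $z$ with probability at most $0.1$, in which case it pays DIFT $-1000$. Every other cycle pays at least $19950$. The expected number of steps at the nodes $x_i$ is at most $1/0.9$, so the expected cycle length is below $41000$. Thus $\rho\ge17855/41000>2/5$.

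Suppose $w$ is visited. Inspecting at $w$ changes DIFT's value by $-40000$ if APT quits, and by $q_z(20050-40000+\rho)+1000<0$ if APT moves. So DIFT idles, and APT moves because $1+\tau>-5$. This gives $\ell(w)=21250+2\rho$ and $u(w)=6+2\tau\in[5,11]$. Hence $g_0$ is closed, and $u(g_0)=\tau$ by Lemma~\ref{lem:edge}.

If $\tau\le0$, then $z$ is visited, since all other cycles pay APT a negative amount. Then $u(g_0)=\tau\le0$, and \eqref{eq:rec} gives $u\le0$ at every earlier node. This contradicts \eqref{eq:close}. Hence $\tau>0$. As APT can always quit, $u(t)\ge\tau>0$ for all nodes $t\ne z$.

If APT quit with probability one at a visited node $s\notin\{w,z\}$, then DIFT would idle there, and $U_t=u(t)>0$ would contradict APT's optimality. Together with the analysis of $w$, this proves 2).

By \eqref{eq:rec}, $u(s)\le\tau+\max_tu(t)$, so $u(g_i)\le(i+1)\tau$. Suppose $b$ is visited. We claim that $u(s)/\tau\le\ell(s)/\rho$ along $g_0,\dots,g_m,x_1,\dots,x_L$. At a closed node, $u(s)/\tau=1\le\ell(s)/\rho$. At an open or tied node, $u/\tau$ grows by at most $1$ and $\ell/\rho$ grows by exactly $1$. At $x_i$ the claim and \eqref{eq:phi} give $u(x_i)\le(300/\rho+1)\tau\le751\tau$, which justifies using Lemma~\ref{lem:edge} at the next node. This proves the claim. It follows that $u\le(753+W)\tau$ at the nodes $b_i$, $b$, and $h$. If $b$ is not visited, then $u(h)=\tau+U_g\le(m+2)\tau$. All these bounds are below $21000\tau\le52500$, which proves 3).

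If $e$ were not open, \eqref{eq:phi} would give $\ell(e)\ge40200$, contradicting \eqref{eq:close}. So $e$ is open. Every cycle then has at least three steps, and $\rho\le20250/3=6750$.
\end{proof}

\subsection{The Two Routes}

For $r\ge0$ let $\varphi(r)=\Phi_{g_0}(21250+2r)$. From $\Phi_{g_0}(\ell)=\ell/(1+q_w(\ell-201))$ we get $1/0.99<\varphi<1.13$ and $|\varphi'|<1$. So $mr+\varphi(r)$ is strictly increasing, and there is a unique $\rho^*$ with
\begin{equation}\label{eq:rhostar}
m\rho^*+\varphi(\rho^*)=20200,\qquad\text{that is,}\qquad\rho^*=1-\varphi(\rho^*)/20200\in(0.9999,1).
\end{equation}
This number depends only on $q_w$. The route through $g$ compares $\rho$ with $\rho^*$.

\begin{lemma}\label{lem:g}
We have $\ell(g)<40200$. In addition:
\begin{enumerate}
\item If $\rho<\rho^*$, then $\ell(g)<20201$ and $u(g)=20201\tau$.
\item If $\rho=\rho^*$, then $\ell(g)=20200+\rho^*$, the nodes $g_1,\dots,g_{m-1}$ are open, and $g$ is tied.
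\item If $\rho>\rho^*$, then $\ell(g)>20200$ and $u(g)=\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:phi}, $\ell(g)\le6750+20000/0.9<40200$. We have $\ell(g_0)=\rho+\varphi(\rho)$ and $u(g_0)=\tau$. If $\rho\le\rho^*$, induction gives $\ell(g_i)=\varphi(\rho)+(i+1)\rho$ for $i\le m$. All of $g_1,\dots,g_m$ are then open, except that $g_m$ is tied when $\rho=\rho^*$. This gives 1) and 2). If $\rho>\rho^*$, induction with \eqref{eq:phi} gives $\ell(g_i)\ge\min\{\varphi(\rho)+(i+1)\rho,\,20200+\rho\}$. So $\ell(g_{m-1})$ and $\ell(g_m)$ exceed $20200$, and $g_m$ is closed.
\end{proof}

Suppose now that $b$ is visited. Put $y_i=(\ell(x_i)-300)/\rho$, $\ell_0=\ell(g)$, and $\theta=q_g$. Lemma~\ref{lem:edge} becomes
\begin{equation}\label{eq:tent}
\begin{gathered}
y_1=1+\frac1\rho\Big(\frac{100\,\ell_0}{100+\theta(\ell_0-300)^+}-300\Big),\qquad y_{i+1}=T_i(y_i),\\
T_i(y)=\begin{cases}1+y,&y\le0,\\[1mm] 1-\dfrac{(3q_{x_i}-1)\,y}{1+q_{x_i}\rho y/100},&y\ge0.\end{cases}
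\end{gathered}
\end{equation}
Each $T_i$ is a tent-shaped map. The node $x_{i+1}$ is closed exactly when $y_i>0$.

\begin{lemma}\label{lem:b}
Suppose $b$ is visited. Then $y_i\in[-750,1]$ for all $i$, and $y_i\in[-0.97,1]$ for $i\ge751$. The node $b$ is open, $\ell(b)<40200$, and $2\tau\le u(b)\le20005\tau$. If $\rho\le\rho^*$, then $\ell(b)<20304$. If $\rho\ge\rho^*$, then $\ell(b)>20299$.
\end{lemma}
\begin{proof}
Since $0<\ell(x_i)\le300+\rho$, we have $-750<y_i\le1$. Each $T_i$ maps $[-0.97,1]$ into itself and adds $1$ to smaller numbers. This proves the first claim.

If $y_{L-2}\le0$, then $y_{L-1}\ge0.03$. So $x_{L-1}$ or $x_L$ is closed, and $u(x_L)\le2\tau$. By \eqref{eq:phi}, $\ell(b_W)\le6750+20100/0.9<30000$. Hence $b$ is open, $\ell(b)<40200$, and $2\tau\le u(b)\le(W+3)\tau$. Finally, $|\ell(x_L)-300|\le\rho$, together with $\Phi_s(\ell)\le\ell$ and \eqref{eq:phi}, gives
\[
\min\{300+W\rho,\ 20300\}\le\ell(b)\le300+(W+2)\rho .
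\]
The last two claims follow from $0.9999<\rho^*<1$.
\end{proof}

\subsection{Uniqueness of the ARNE}

In the next lemma, $p_t,\xi_t,U_t,G_t$ for $t\in\{g,b\}$ refer to the node $h$.

\begin{lemma}\label{lem:hub}
We have $\rho=\rho^*$. At $h$, DIFT idles, APT uses both routes, and
\begin{equation}\label{eq:hub}
p_g+p_b=1,\qquad p_g\ell(g)+p_b\ell(b)=20250-3\rho.
\end{equation}
Moreover, $u(g)=u(b)=5-3\tau$.
\end{lemma}
\begin{proof}
We first note that
\begin{equation}\label{eq:half}
p_t\le1/2\quad\Longrightarrow\quad G_t<0 .
\end{equation}
This is clear if $p_t=0$. Otherwise $t$ is visited, and $\ell(t)-K(h)<20000=c(h)$ by Lemmas~\ref{lem:g} and~\ref{lem:b}.

By \eqref{eq:half}, some route $t$ has $G_t<0$ and is never inspected at $h$. It has $U_t=u(t)>0$, so APT does not quit. If the other route $t'$ had $G_{t'}>0$, then $p_{t'}>0$ and $\xi_{t'}=1$. But then $U_{t'}<0$ by Lemma~\ref{lem:apriori}, a contradiction. Hence $G_g,G_b\le0$. Since $e$ is open, \eqref{eq:rec} and \eqref{eq:close} now give \eqref{eq:hub}.

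Suppose $\rho\le\rho^*$. Then $20250-3\rho>20247$ and $\ell(g)<20201$. So $b$ is visited, $\ell(b)<20304$, and \eqref{eq:hub} forces $p_b>46/103>0.4$. Therefore $G_g<1-8000<0$ and $\xi_g=0$. If $\rho<\rho^*$, we get $U_g=20201\tau>u(b)\ge U_b$. This contradicts $p_b>0$.

Suppose $\rho\ge\rho^*$. Then $\ell(g)>20200=K(h)$, so $G_g\le0$ forces $p_g<1$. Thus $b$ is visited and $\ell(b)>20299$. Since $20250-3\rho<20248$, \eqref{eq:hub} forces $p_b<1/2$. By \eqref{eq:half}, $\xi_b=0$. If $\rho>\rho^*$, we get $U_b=u(b)\ge2\tau>u(g)\ge U_g$. This contradicts $p_g>0$.

So $\rho=\rho^*$, and the conclusions of both paragraphs apply: $0.4<p_b<1/2$ and $\xi_g=\xi_b=0$. APT uses both routes, so $u(g)=u(b)$. By \eqref{eq:close}, their common value is $5-3\tau$.
\end{proof}

The following theorem describes the equilibrium in terms of the rates alone.

\begin{theorem}\label{thm:structure}
Let $L\ge1000$ and let all rates lie in $J$. Define $y_1,\dots,y_L$ by \eqref{eq:tent} with $\rho=\rho^*$ and $\ell_0=20200+\rho^*$, and put $y^\circ=20000/\rho^*-20001$. Then $0<y^\circ<1/8$. For almost every rate vector, $y_1,\dots,y_{L-1}\ne0$ and $y_L\ne y^\circ$. In that case $\Gamma_L$ has exactly one ARNE $\pi^*$, and the following hold.
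\begin{enumerate}
\item At $x_{i+1}$, APT moves with probability $1/(1+q_{x_i}\rho^*y_i^+/100)$.
\item If $y_L>y^\circ$, then $\rho_A(\pi^*)=-1$, and DIFT inspects at $b_W$ with probability greater than $3/4$.
\item If $y_L<y^\circ$, then $-1/4000<\rho_A(\pi^*)<0$, and DIFT never inspects at $b_W$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:rhostar}, $\rho^*y^\circ=20001\,\varphi(\rho^*)/20200-1$. The bounds on $\varphi$ place this in $(0,0.12)$.

Fix all rates except $\theta$. Then $\rho^*$, $\ell_0$, $y^\circ$, and the maps $T_i$ are fixed. The function $y_1(\theta)$ is strictly monotone, and each $T_i$ is at most two-to-one. So only finitely many values of $\theta$ are excluded, and the excluded rate vectors have measure zero.

An ARNE exists by Proposition~\ref{prop:exist}. Take any ARNE. By Lemmas~\ref{lem:apriori}, \ref{lem:g}, and~\ref{lem:hub}, it visits all nodes and has $\rho=\rho^*$ and $\ell(g)=\ell_0$. So $\ell(x_i)=300+\rho^*y_i$, which gives 1). The node $x_1$ is closed, and no $x_i$ is tied.

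If $b_1,\dots,b_i$ are open, then $b_{i+1}$ is open or closed according as $y_L+i$ is below or above $20000/\rho^*=W-1+y^\circ$. Since $y_L\le1$ and $y^\circ>0$, the nodes $b_1,\dots,b_{W-1}$ are open. The node $b_W$ is open if $y_L<y^\circ$ and closed if $y_L>y^\circ$.

Thus $g$ is the only tied node. Lemma~\ref{lem:edge} determines $u/\tau$ at the nodes $x_i$, $b_i$, $b$, and $g_0,\dots,g_{m-1}$. The equations $u(g)=u(b)=5-3\tau$ then determine $\tau$ and $u(g)$, and $u(w)=6+2\tau$. Now Lemmas~\ref{lem:edge} and~\ref{lem:hub} determine both policies at every node other than $w$, where DIFT idles and APT moves. This proves uniqueness.

If $b_W$ is closed, then $u(b)=2\tau$, so $\tau=1$. Also $u(b_{W-1})\ge W$, so the inspection probability at $b_W$ is at least $W/(W+6000)>3/4$. If $b_W$ is open, then DIFT idles there and $u(b)\ge(W+2)\tau$. So $\tau\le5/(W+5)<1/4000$.
\end{proof}

\section{Sample Complexity of Learning an ARNE}\label{sec:bounds}

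We prove the lower bounds in three steps.
\begin{enumerate}
\item Few values of $\theta$ produce an orbit \eqref{eq:tent} close to a given sequence (Lemma~\ref{lem:track}).
\item Even on an exponentially short interval of $\theta$, the last term $y_L$ is spread out (Lemma~\ref{lem:spread}).
\item The samples locate $\theta$ only to order $1/\sqrt n$, so neither the orbit nor its last term can be predicted (Section~\ref{sec:lower}).
\end{enumerate}

\subsection{Sensitivity to One Detection Rate}\label{sec:sens}

Consider \eqref{eq:tent} with any fixed $\rho\in[0.9999,1]$, $\ell_0\in[20200,20201]$, and $q_{x_i}\in J$. Regard each $y_i$ as a function of $\theta\in J$. All constants below are uniform in these choices. Let $I=[-1,1]$ and $\kappa=0.93$.

Differentiation gives $|y_1'|\ge100$ and $|y_1''|\le C$ on $J$. It also gives
\begin{equation}\label{eq:slope}
1.65\le-T_i'\le1.97\quad\text{and}\quad|T_i''|\le1\qquad\text{on }[0,1].
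\end{equation}
Each $T_i$ is $2$-Lipschitz on $I$ and maps $I$ into itself. As in Lemma~\ref{lem:b}, $y_i\in[-750,1]$ for all $i$, and $y_i\in I$ for $i\ge751$.

\begin{lemma}\label{lem:block}
Let $F:I\to I$ be the composition of four consecutive maps $T_i$. Then $I$ is divided into branches of length at least $0.003$, on each of which $F$ is $C^2$, $|F'|\ge2/\kappa^4$, and $|F''|\le C$.
\end{lemma}
\begin{proof}
Let $F_j$ be the composition of the first $j$ maps, with $F_0$ the identity. Cut $I$ at the finitely many points $y$ with $F_j(y)=0$ for some $j\le3$. A negative value in $I$ is followed by a nonnegative one. So inside a branch at least two of the four steps use \eqref{eq:slope}, and $|F'|\ge1.65^2>2/\kappa^4$. The chain rule bounds $F''$.

By \eqref{eq:slope}, the four successive images of $0$ under any of our maps lie in
\[
\{1\},\qquad[-0.97,-0.65],\qquad[0.03,0.35],\qquad[0.31,1].
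\]
All of them have absolute value at least $0.03$. Let $y,y'$ be adjacent cut points, with $F_i(y)=F_j(y')=0$ and $i\le j\le3$. Then $i\ne j$, because $F_i$ is strictly monotone between them. So $|F_j(y)|\ge0.03$, and $|y-y'|\ge0.03/8>0.003$.

The endpoint $-1$ is itself a cut point. The endpoint $1$ has $|F_j(1)|\ge0.03$ for $j\le3$, so it too is at distance at least $0.03/8$ from every cut point.
\end{proof}

\begin{lemma}\label{lem:track}
Let $0<\delta\le10^{-3}$ and let $\hat y_i$ be any real numbers. The set of $\theta\in J$ with $|y_i(\theta)-\hat y_i|\le\delta$ for all $751\le i\le L-2$ has measure at most $C\delta\kappa^L$.
\end{lemma}
\begin{proof}
Let $F$ be as in Lemma~\ref{lem:block}. An interval $B$ of length $2\delta$ meets at most two branches. So $|B\cap F^{-1}(A)|\le\kappa^4|A|$ for every measurable $A$.

Let $k=\lfloor(L-753)/4\rfloor$. Apply this inequality backward through the indices $751+4k,\dots,755,751$. The admissible values of $y_{751}$ form a set of measure at most $2\delta\kappa^{4k}$. Taking a preimage under one $T_i$ in $[-750,1]$ at most doubles the measure, and $|y_1'|\ge100$. The remaining steps therefore cost only an absolute factor.
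\end{proof}

\begin{lemma}\label{lem:spread}
There is an absolute constant $\gamma>0$ such that the following holds for all large $L$. If $\theta$ is uniform on an interval $J'\subset J$ with $|J'|\ge\kappa^{L/2}$, then each of the events $y_L<-0.4$ and $y_L>0.4$ has probability at least $\gamma$.
\end{lemma}
\begin{proof}
\emph{Bounded variation.} The density of $\theta$ has variation $2/|J'|$. Let $f_i$ be the density of $y_i$. Apply Proposition~\ref{prop:ly} to $y_1$, and then to the maps $T_i$ with branches $[-750,0]$ and $[0,1]$. This gives $V(f_{i+1})\le2V(f_i)+C$ and $V(f_{751})\le C/|J'|$. For $i\ge751$, Lemma~\ref{lem:block} gives $V(f_{i+4})\le\kappa^4V(f_i)+C$. Hence $V(f_i)\le C(\kappa^i/|J'|+1)$. In particular, there is an absolute $V_0$ with $V(f_i)\le V_0$ whenever $i\ge L/2\ge751$.

Divide $I$ into equal cells of a fixed length $\delta_0\le1/(2V_0)$. For such $i$ we have $\sum_{\text{cells}}\delta_0\inf f_i\ge1-\delta_0V_0\ge1/2$. So $f_i\ge1/4$ on some cell $A_0$.

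\emph{Covering.} Let $A_1,A_2,\dots$ be the successive images of $A_0$. They are subintervals of $I$. There are three cases for $A_j$.
\begin{itemize}
\item If $A_j\subset(0,1]$, then $|A_{j+1}|\ge1.65|A_j|$.
\item If $A_j\subset[-1,0)$, then $A_{j+1}\subset[0,1]$ has the same length, and $|A_{j+2}|\ge1.65|A_j|$.
\item If $A_j=[-s,t]$ contains $0$, then $1\in A_{j+1}$ and $|A_{j+1}|\ge\max\{s,1.65t\}\ge(1.65/2.65)|A_j|$. Either $A_{j+1}\supset[0,1]$, or $A_{j+1}\subset(0,1]$ and $|A_{j+2}|\ge(1.65^2/2.65)|A_j|>1.02|A_j|$.
\end{itemize}
Lengths cannot exceed $2$, so some $A_j$ with $j$ bounded by an absolute constant contains $[0,1]$. Every $T_i$ maps $[0,1]$ onto a superset of $[-0.65,1]$. Hence there is an absolute $k_0$ with $A_{k_0}\supset[-0.65,1]$.

\emph{Conclusion.} Let $L\ge2k_0$ and take $i=L-k_0$. Since all slopes are at most $2$ in absolute value, $f_{i+j}\ge2^{-j}/4$ almost everywhere on $A_j$. So $f_L\ge2^{-k_0}/4$ almost everywhere on $[-0.65,1]$. Take $\gamma=2^{-k_0}/16$.
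\end{proof}

\subsection{Lower Bounds for Every Algorithm}\label{sec:lower}

Fix all rates except $\theta=q_g$, and reveal them to the algorithm. Each query that depends on $\theta$ can be answered with one Bernoulli$(\theta)$ bit. Given their sum, $n$ such bits are in uniformly random order. So we may assume that the output is a function of a count $j\sim\mathrm{Bin}(n,\theta)$ and a random seed independent of $\theta$.

Write $B_j(\theta)=\binom nj\theta^j(1-\theta)^{n-j}$. By the Cauchy--Schwarz inequality, on $J$,
\begin{equation}\label{eq:score}
\sum_j|B_j'(\theta)|=\frac{\E|j-n\theta|}{\theta(1-\theta)}\le\sqrt{\frac{n}{\theta(1-\theta)}}\le11\sqrt n .
\end{equation}

\begin{theorem}\label{thm:fine}
Let $L\ge1000$ and $0<\eps\le10^{-6}$. Let the rates of $\Gamma_L$ be independent and uniform on $J$. Every $n$-sample algorithm satisfies
\[
\Pr\big(\|\hat\pi-\pi^*\|\le\eps\big)\le C\,\eps\,0.93^L\sqrt n ,
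\]
where the probability is over the rates, the samples, and the algorithm.
\end{theorem}
\begin{proof}
Fix an output $\hat\pi$. Let $\theta,\theta'$ be two values, not excluded in Theorem~\ref{thm:structure}, whose equilibria are within $\eps$ of $\hat\pi$. Denote their orbits by $(y_i)$ and $(\bar y_i)$. By Theorem~\ref{thm:structure}, APT's probability $p\ge1/1.01$ of moving at $x_{i+1}$ satisfies $y_i^+=100(1/p-1)/(q_{x_i}\rho^*)$. The two values of $p$ differ by at most $2\eps$. Hence
\[
|y_i^+-\bar y_i^+|\le250\eps\qquad(i\le L-1).
\]
We claim that $|y_i-\bar y_i|\le1000\eps$ for $751\le i\le L-2$. If both numbers are nonnegative, this is immediate. If both are nonpositive, use the bound at $i+1$, where $y_{i+1}=y_i+1\ge0$ and likewise for $\bar y$. If, say, $y_i<0<\bar y_i$, then $\bar y_i\le250\eps$. So $\bar y_{i+1}\ge1-500\eps$, then $y_{i+1}\ge1-750\eps$, and $y_i\ge-750\eps$. This proves the claim.

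By Lemma~\ref{lem:track}, each fixed output succeeds on a set of $\theta$ of measure at most $C\eps\kappa^L$. For each seed, the success probability is therefore at most $C\eps\kappa^L|J|^{-1}\sum_j\max_JB_j$. By \eqref{eq:score},
\[
\sum_j\max_JB_j\le\sum_jB_j(0.9)+\int_J\sum_j|B_j'|\le1+\sqrt n .
\]
Averaging over the seed and the other rates completes the proof.
\end{proof}

Theorem~\ref{thm:fine} concerns small errors and nearly all rate vectors. The next lemma yields large errors on a constant fraction of them.

\begin{lemma}\label{lem:test}
In the setting of Section~\ref{sec:sens}, let $L$ be large and $n\le1.07^L$. Consider a randomized rule that sees $j\sim\mathrm{Bin}(n,\theta)$ and answers ``high'' or ``low''. Say that it errs if it answers ``high'' when $y_L<-0.4$, or ``low'' when $y_L>0.4$. Then it errs with probability at least $2/5$ on a set of $\theta$ of measure at least $\gamma|J|$.
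\end{lemma}
\begin{proof}
Divide $J$ into intervals with lengths in $[\kappa^{L/2},2\kappa^{L/2}]$. By \eqref{eq:score}, the laws of $j$ at two points of one interval differ in total variation by at most $11\sqrt n\,\kappa^{L/2}\le11(1.07\cdot0.93)^{L/2}$. This is at most $1/10$ for large $L$.

At the midpoint of the interval, one of the answers has probability at least $1/2$. That answer has probability at least $2/5$ throughout the interval. By Lemma~\ref{lem:spread}, it is an error on at least a $\gamma$ fraction of the interval.
\end{proof}

\begin{theorem}\label{thm:coarse}
There is an absolute constant $\gamma>0$ such that, for all large $L$, every $n$-sample algorithm for $\Gamma_L$ with $n\le1.07^L$ has the following properties.
\begin{enumerate}
\item On at least a $\gamma$ fraction of the rate vectors in $J^N$, we have $|\hat\rho_A-\rho_A(\pi^*)|>1/3$ with probability at least $2/5$.
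\item On at least a $\gamma$ fraction of the rate vectors in $J^N$, the inspection probabilities of $\hat\pi$ and $\pi^*$ at $b_W$ differ by more than $1/3$ with probability at least $2/5$.
\end{enumerate}
\end{theorem}
\begin{proof}
For 1), answer ``high'' exactly when $\hat\rho_A<-1/2$. For 2), answer ``high'' exactly when $\hat\pi$ inspects at $b_W$ with probability above $3/8$. Since $0<y^\circ<1/8$, Theorem~\ref{thm:structure} shows that, for almost every $\theta$, an error of the rule implies an estimation error above $1/3$. Apply Lemma~\ref{lem:test} for each value of the other rates, and integrate.
\end{proof}

The segment $x_L,\dots,x_1$ alone gives a lower bound for episodic games.

\begin{cor}\label{cor:horizon}
For all large $L$ there is a two-player Markov game with horizon $L$, two states, two actions per player, known rewards bounded independently of $L$, and one unknown transition probability in $J$ per step, with the following properties. For almost every vector of these probabilities, all Nash equilibria in Markov policies have the same payoff for the first player. Every estimate of this payoff from at most $1.07^L$ transitions has error above $1/3$ with probability at least $2/5$, on at least a $\gamma$ fraction of the vectors.
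\end{cor}
\begin{proof}
The states are ``active'' and ``over'', and play starts active. With $i$ steps left in the active state, the players play the game of node $x_i$, with extra rewards $-1$ for DIFT and $+1$ for APT. Quitting and detection lead to ``over'', which is absorbing and pays nothing. If play is still active after the last step, DIFT receives $49$ and APT receives $-4$.

As in Lemma~\ref{lem:visited}, equilibrium actions are optimal at visited steps. Equations \eqref{eq:gains} and \eqref{eq:rec} hold with $\rho=\tau=1$, terminal loss $\ell_0=20201$, and terminal surplus $1$. As in Lemma~\ref{lem:apriori}, every step is visited and $1\le u(x_i)\le\ell(x_i)\le301$. So Lemma~\ref{lem:edge} applies throughout, and DIFT's payoff is $\sigma_D-\ell(x_L)=19950-y_L$. Apply Lemma~\ref{lem:test}, answering ``high'' exactly when the estimate is below $19950$.
\end{proof}

\begin{remark}
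These bounds neither use nor verify the convergence theorems of \cite{source}. They also do not conflict with the small temporal difference errors reported there. The reported quantities are $\sum_{s,a_k}\pi_k(s,a_k)\Omega_k(s,a_k)$. They vanish for every policy pair once $\rho_k$ and $v_k$ are its own average reward and value function, so they do not measure distance to an ARNE.
\end{remark}

\subsection{A Matching Upper Bound}

We now show that random rates never make the problem more than exponentially hard. The algorithm selects an equilibrium in a way that oscillates at most exponentially often along each rate.

\begin{theorem}\label{thm:upper}
Consider a DIFT-APT game on an acyclic IFG, with any number of stages, $\nu$ state-action pairs, and rewards in $[-R,R]$. Let the rates be independent and uniform on known subintervals of $(0,1)$ of length at least $\omega$. There is an $n$-sample algorithm, not necessarily efficient, with
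\[
\E\Big[\min_{(\pi,\rho_D,\rho_A)\in\mathcal E(q)}\max\Big\{\|\hat\pi-\pi\|,\ \frac{|\hat\rho_D-\rho_D|}R,\ \frac{|\hat\rho_A-\rho_A|}R\Big\}\Big]\le\frac{2^{C\nu}}{\omega\sqrt n}.
\]
\end{theorem}
\begin{proof}
Rescale so that $R=1$. Then $\mathcal E(q)\subset[-1,1]^{\nu+2}$. There are at most $\nu$ rates. We may assume $n\ge\nu$, since otherwise the bound is trivial.

\emph{Selection.} For fixed $q$, the function $\mu\mapsto\min_{X\in\mathcal E(q)}\mu\cdot X$ is finite and concave on $\mathbb R^{\nu+2}$. It is differentiable almost everywhere, and where it is differentiable the minimizer is unique. By Fubini's theorem we can fix $\mu$ so that the minimizer $X^\mu(q)$ is unique for almost every $q$. All sets involved are semi-algebraic, hence measurable.

\emph{Oscillation.} Fix a coordinate $i$ and all rates but one, which we call $t$. The system \eqref{eq:bellman}, with the constraints that $\pi$ is a policy pair, has $O(\nu)$ variables and $O(\nu)$ constraints of degree at most $4$. Add a squared slack variable to each inequality, and sum the squares of the resulting equations. This gives one equation of degree at most $8$ in $O(\nu)$ variables. By Proposition~\ref{prop:qe}, the set
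\[
\Sigma=\{(t,\ \mu\cdot X,\ X_i):X\in\mathcal E(q)\}\subset\mathbb R^3
\]
is described by $2^{O(\nu)}$ polynomials of degree $2^{O(\nu)}$.

For a level $\zeta$, let $Z_\zeta$ be the set of $t$ for which some minimizer has $X_i\le\zeta$. It is defined from $\Sigma$ using a bounded number of quantified variables. A second use of Proposition~\ref{prop:qe} describes it by $2^{O(\nu)}$ univariate polynomials of degree $2^{O(\nu)}$. So $Z_\zeta$ has at most $H=2^{O(\nu)}$ boundary points, uniformly in $\zeta$ and the fixed rates.

\emph{Algorithm.} Sample each rate that affects the transitions $k=\lfloor n/\nu\rfloor$ times. Draw $q'$ from the posterior distribution of $q$, and output $X^\mu(q')$. The pairs $(t,t')$ of corresponding coordinates of $q$ and $q'$ are independent of one another. Both entries of a pair have the prior distribution, and they are independent and identically distributed given the data.

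\emph{Error.} Fix a number $t_0$, and let $P$ be the posterior probability that $t\le t_0$. The probability that $t_0$ lies between $t$ and $t'$ is $2\E[P(1-P)]\le2\E\min\{P,1-P\}$. The last expectation is the least possible error probability of a test for $t\le t_0$. Compare it with the test based on the empirical mean. Hoeffding's inequality gives
\[
\Pr(t_0\text{ lies between $t$ and }t')\le\frac2\omega\int_{\mathbb R}e^{-2ks^2}\,ds\le\frac3{\omega\sqrt k}.
\]
Change $q$ into $q'$ one coordinate at a time. Each intermediate vector has the prior distribution, so its minimizer is almost surely unique. Consider one step, and condition on the other coordinates. If $X^\mu_i$ crosses the level $\zeta$ in this step, then a boundary point of $Z_\zeta$ lies between $t$ and $t'$. This has probability at most $3H/(\omega\sqrt k)$. Integrating over $\zeta\in[-1,1]$ bounds the expected absolute change of $X_i^\mu$ by $6H/(\omega\sqrt k)$.

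Summing over the steps and the coordinates gives
\[
\E\|X^\mu(q')-X^\mu(q)\|\le\frac{6\nu(\nu+2)H}{\omega\sqrt k}.
\]
Since $X^\mu(q)\in\mathcal E(q)$ and $k\ge n/(2\nu)$, the theorem follows.
\end{proof}

The two bounds together answer Problem~\ref{prob:main} for $\Gamma_L$.

\begin{cor}
For large $N$ and $0<\eps\le10^{-7}$, the least number of samples with which an algorithm can achieve $\E\|\hat\pi-\pi^*\|\le\eps$ in $\Gamma_L$, for independent uniform rates in $J$, is $2^{\Theta(N)}/\eps^2$.
\end{cor}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound, because $\nu=\Theta(N)$. Conversely, Markov's inequality gives $\Pr(\|\hat\pi-\pi^*\|\le2\eps)\ge1/2$. Theorem~\ref{thm:fine} then forces $n\ge0.93^{-2L}/(C\eps^2)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Asymptotic convergence to an exact ARNE cannot be strengthened to a polynomial sample bound for all acyclic DIFT-APT games. This remains true for independent random false-negative rates, a unique equilibrium, one attack stage, and a graph that is a path with one extra edge. In our games the number of samples needed for a small expected policy error $\eps$ is $2^{\Theta(N)}/\eps^2$, although policies with small incentives to deviate need only polynomially many.

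The construction uses node-dependent costs, and rewards under which both players prefer quitting to detection. We do not know whether the exponential bound persists with uniform costs, or when the defender prefers detection.

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
For a policy pair $\pi$, let $v_k^\pi(s)$ be the expected sum of $r_k-\rho_k(\pi)$ from $s$ until the next arrival at $s_0$. By \eqref{eq:renewal}, $v_k^\pi(s_0)=0$. Both $\rho_k(\pi)$ and $v_k^\pi$ are continuous in $\pi$. They are the unique solution of $v_k(s_0)=0$ and $\sum_{a_k}\pi_k(s,a_k)\Omega_k(s,a_k)=0$ for all $s$.

Map $\pi$ to the set of policy pairs supported, at each state, on the minimizers of the resulting $\Omega_k(s,\cdot)$. Kakutani's theorem gives a fixed point. There the minimum of $\Omega_k(s,\cdot)$ equals its average under $\pi_k$, which is $0$. So \eqref{eq:bellman} holds. The uniqueness and continuity above also show that $\mathcal E(q)$ is compact.

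Finally, sum \eqref{eq:bellman} over a cycle. Every policy of player $k$ earns at most $\rho_k$ against $\pi_{-k}$, and $\pi_k$ earns exactly $\rho_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ly}]
A density of $F(Y)$ is the sum, over the branches $B=[s,t]$, of the functions $f/|F'|$ composed with the inverse of $F|_B$ and extended by zero. Composition with a monotone bijection preserves variation. Write $V_B$ for variation on $B$. The term for $B$ has variation at most
\[
\frac{V_B(f)+f(s)+f(t)}{\lambda}+M\int_Bf .
\]
Also $f(s)+f(t)\le V_B(f)+2\inf_Bf\le V_B(f)+(2/\eta)\int_Bf$. Summing over the branches gives the bound.
\end{proof}

\end{document}
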